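\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{d_{\infty,\infty}}

\title{Equal allocation and the price of unknown population proportions in multi-regional dose response trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to allocate patients in a trial which has to show that $k$ regional dose response curves are close to the population curve, and what is lost if the population proportions of the regions are unknown. We consider normal models that are linear in the parameters, with a common known variance, non-adaptive approximate designs, level $\alpha$ and power $1-\beta$ at identical curves, where $\alpha,\beta\le 0.2$. The benchmark is the smallest sample size attainable by any design and any valid test when the proportions are known. Equal allocation with common doses needs at most twice this number, and at most four times this number if the test must also do without the proportions. Both constants are best possible. The bounds hold up to a factor which tends to one as $k/(\alpha\beta)\to\infty$, uniformly in the proportions, the model and its dimension. A mixture of equal and proportional allocation attains the benchmark as $k\to\infty$. If the test only knows the regions of $s$ randomly drawn individuals, then for a fixed model and $k\to\infty$ the minimal sample size exceeds the benchmark by exactly the factor $\{2-(\alpha/(1-\beta))^{1/s}\}^2$. For tests based on confidence bands we obtain bounds without remainder terms.
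\end{abstract}

\section{Introduction}

A multi-regional clinical trial investigates a drug in several regions at once. Its findings can be used in each region only if the regional dose response relationships resemble that of the full population, so the trial has to be planned with this comparison in mind. The \cite{ich} guideline discusses several ways of dividing the patients among the regions. It recommends a balance between equal and proportional allocation, without giving a formula.

\cite{yam} and \cite{kan} choose regional sample sizes such that, for identical curves, the estimated curves are close with high probability. \cite{dkb} turn the comparison into a testing problem. They define the population curve as the average of the regional curves, weighted by known population proportions, and extend the bootstrap test of \cite{dmvb} to the largest deviation of any region from this average. Their paper leaves two questions. First, its simulations suggest, as a rule of thumb for similar variances, that the regions should receive equally many patients although their proportions are very different. Second, the authors ask what can be done if the proportions are unknown, and expect that patients then have to be sampled at random from the full population.

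The results on optimal designs that we know of do not answer these questions. The square root rule for comparisons with a control \citep{dun,bec} and the designs of \cite{ds} for comparing two curves optimize a variance or the performance of a specified procedure. For one real parameter an asymptotically optimal equivalence test is available \citep{rom}. For several curves the most powerful test has no explicit form and changes with the design, so a design which is poor for one test might be good for another.

In this paper we answer both questions for normal models that are linear in the parameters, with a common known variance and with power calculated at identical curves. We compare simple designs with the optimum over \emph{all} non-adaptive designs and \emph{all} valid tests. First, equal allocation with the same doses in all regions loses at most a factor $2$. Second, the total loss is at most a factor $4$ if the proportions are never known. Both constants are sharp, and the remainder term vanishes for many regions or small error probabilities, uniformly over all proportions and models. Third, allocating the fraction $1/(1+\sqrt k)$ of the patients proportionally and the rest equally is asymptotically optimal as the number $k$ of regions grows. Fourth, for many regions we find the exact value of a pilot sample from the population. A pilot sample of fixed size removes most of the factor $4$, even though it misses almost all regions.

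The proofs combine two ideas. A valid test for $k$ regions contains a test for a single region whose type II error is of order about $1/k$. This step is modelled on direct sum arguments in communication complexity \citep{bjks}. It loses constant and logarithmic factors in the error probabilities, and we recover these by showing that in a Gaussian shift experiment of any dimension they cost only a vanishing fraction of the sample size.

Section \ref{sec2} introduces the model and describes the main results. Sections \ref{sec3} and \ref{sec4} contain finite sample bounds and an example, and Section \ref{sec5} a discussion. Formal statements and all proofs are given in the Appendix.

\section{Designing a trial for the similarity of all subgroups with the full population}\label{sec2}

There are $k\ge2$ regions with positive population proportions $p=(p_1,\dots,p_k)$, $\sum_\ell p_\ell=1$. A patient from region $\ell$ who receives dose $d\in\mathcal D$ has the response
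\begin{equation}\label{model}
Y=f(d)^\top\theta_\ell+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\quad\theta_\ell\in\R^\gamma,
\end{equation}
independently of all other patients. This covers polynomials, splines, the E-max model with known $ED_{50}$ and Hill coefficient, and the model-free comparison at finitely many doses. With $\|\vartheta\|=\max_{d\in\mathcal D}|f(d)^\top\vartheta|$, the hypotheses of \cite{dkb} for all $k$ regions are
\begin{equation}\label{hyp}
H_0:\ \dd(\theta,p):=\max_{1\le i\le k}\Big\|\theta_i-\sum_{\ell=1}^kp_\ell\theta_\ell\Big\|\ge\Delta
\quad\text{versus}\quad H_1:\ \dd(\theta,p)<\Delta .
\end{equation}

A \emph{design} $\xi=(\xi_1,\dots,\xi_k)$ consists of finitely supported measures on $\mathcal D$, where $\xi_\ell(\{d\})$ is the number of patients in region $\ell$ at dose $d$. As usual in approximate design theory, these numbers need not be integers. With $n_\ell=\xi_\ell(\mathcal D)$, the design has \emph{size} $n=\sum_\ell n_\ell$ and \emph{allocation} $w=(n_1/n,\dots,n_k/n)$. It has \emph{common doses} if $\xi_\ell=n_\ell\zeta$ for one probability measure $\zeta$. We write $u=(1/k,\dots,1/k)$. The least squares estimators are sufficient and independent, and
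\[
\hat\theta_\ell\sim\mathcal N(\theta_\ell,M_\ell^{-1}),\qquad M_\ell=M(\xi_\ell):=\sigma^{-2}\int ff^\top d\xi_\ell .
\]

A design is \emph{adequate} if it admits a possibly randomized test of \eqref{hyp} with level $\alpha$ and power at least $1-\beta$ at $\theta=0$. By translation, $0$ may be replaced by any other point with $\theta_1=\dots=\theta_k$. The tests constructed below have the same power at all these points. Our benchmark is
\[
N^*(p)=\inf\{n:\ \text{there is an adequate design of size } n\}.
\]
Here the allocation, the doses in each region and the test may all be tailored to $p$. We denote by $N_w(p)$ the corresponding infimum over designs with allocation $w$ and common doses.

\subsection{Known proportions}

Our building block is the \emph{one-curve problem}. Given a measure $\xi_0$ on $\mathcal D$, we observe $X\sim\mathcal N(\vartheta,M(\xi_0)^{-1})$ and test $\|\vartheta\|\ge\Delta$. Let $\nu(a,b)$ be the infimum of $\xi_0(\mathcal D)$ over all $\xi_0$ admitting a test with level $a$ and type II error at most $b$ at $\vartheta=0$. For $a+b<1$ this number is positive and finite, and by scaling it is proportional to $\Delta^{-2}$. Put
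\[
T_i=\hat\theta_i-\sum_\ell p_\ell\hat\theta_\ell,\qquad a_{i\ell}=1\{i=\ell\}-p_\ell,\qquad
V(w,p)=\max_i\sum_\ell\frac{a_{i\ell}^2}{w_\ell}.
\]

\begin{algorithm}[H]
\small
\caption{Design and test for a given allocation $w$}\label{alg1}
\begin{itemize}
\item[(1)] Choose a one-curve design $n_0\zeta$ of size $n_0$ and a test $\psi$ with level $\alpha$ and type II error at most $\beta/k$.
\item[(2)] For $n\ge V(w,p)n_0$, use the design $\xi_\ell=nw_\ell\zeta$.
\item[(3)] Add independent centered normal noise to each $T_i$ to raise its covariance matrix to $M(n_0\zeta)^{-1}$, and apply $\psi$.
\item[(4)] Reject $H_0$ if $\psi$ rejects for all $i=1,\dots,k$.
\end{itemize}
\end{algorithm}

The remainder term in our bounds is
\begin{equation}\label{eta}
\eta=C\Big(\frac{\log L}{L}\Big)^{1/3},\qquad L=\log\frac{k}{\alpha\beta},
\end{equation}
where $C$ is an absolute constant. Theorem \ref{thm1} in the Appendix shows that, for $\alpha,\beta\le0.2$,
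\begin{equation}\label{mix}
N_u(p)\le2(1+\eta)N^*(p),\qquad
N_{w(p)}(p)\le\frac{\sqrt k+1}{\sqrt k-1}(1+\eta)N^*(p),\qquad
w(p):=\frac{\sqrt k\,u+p}{\sqrt k+1}.
\end{equation}

\begin{rem}
No allocation which ignores $p$ achieves a constant below $2$ for all $k$ (Theorem \ref{thm1}(e)). Proportional allocation achieves no constant at all. Indeed $V(p,p)=1/\min_\ell p_\ell-1$, so by Lemma \ref{sand} the size $N_p(p)$ is unbounded in $p$, whereas $N^*(p)$ is bounded.
\end{rem}

\subsection{Unknown proportions}

If $p$ is unknown, a test must keep its level for all pairs $(\theta,p)$ satisfying $H_0$. Let $N^{\rm free}$ be the infimum of the sizes of designs with equal allocation and common doses which admit such a test with power $1-\beta$ at $\theta=0$. By Theorem \ref{thm1},
\[
N^{\rm free}\le4(1+\eta)N^*(p)\qquad\text{for every }p.
\]
A factor $4$ is suggested by the triangle inequality. The bound says that it also pays for giving up the optimal design, so the factors $2$ and $4$ do not multiply.

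Now suppose that we also observe the regions $\ell_1,\dots,\ell_s$ of $s$ individuals drawn independently from the population. They need not be treated, and they are independent of the trial data. Let $N^{(s)}(p)$ be the infimum of the sizes of designs, fixed before this pilot sample is seen, which admit a test with level $\alpha$ for all proportions and power $1-\beta$ at $(0,p)$. Theorem \ref{thm2} states that, for a fixed model and fixed $\alpha,\beta,s$,
\begin{equation}\label{qs}
\lim_{k\to\infty}\frac{N^{(s)}(p)}{N^*(p)}=(1+q_s)^2,\qquad q_0=1,\quad q_s=1-\Big(\frac{\alpha}{1-\beta}\Big)^{1/s}\quad(s\ge1).
\end{equation}
The case $s=0$ shows that the constant $4$ is sharp. For $s\ge1$ the limit is approached by Algorithm \ref{alg2}, which does not estimate $p$. The form of $q_s$ is familiar from the tolerance limits of \cite{wil}.

\begin{algorithm}[H]
\small
\caption{Design and test with a pilot sample, for many regions}\label{alg2}
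\begin{itemize}
\item[(1)] Choose $\Delta/2<\tau<\tau'<\Delta/(1+q_s)$ and $\pi'\in(1-\beta,1]$ with $\pi'(2-\Delta/\tau')^s<\alpha$.
\item[(2)] Use equal allocation and a $D$-optimal design for the doses in every region.
\item[(3)] If $\|\hat\theta_i-\hat\theta_{\ell_j}\|\le\tau$ for all $i\le k$ and $j\le s$, reject $H_0$ with probability $\pi'$.
\end{itemize}
\end{algorithm}

\begin{rem}
If the pilot sample is available at the design stage, its relative frequencies can replace $p$ in $w(p)$ and in Algorithm \ref{alg1}. The second bound in \eqref{mix} then changes only by a factor which is close to one when $s$ is large compared with $\log(1/\alpha)$, whatever $k$ and the model are (Theorem \ref{thm1}(d)).
\end{rem}

\section{Finite sample properties}\label{sec3}

For the confidence band test of \cite{bre}, applied to all regions, we can give bounds without a remainder term. Let $\Phi$ be the standard normal distribution function, $z_a=\Phi^{-1}(1-a)$, and fix $z\ge0$. The test rejects if
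\begin{equation}\label{band}
|f(d)^\top T_i|+z\sqrt{{\rm Var}(f(d)^\top T_i)}\le\Delta\qquad\text{for all } i\le k,\ d\in\mathcal D .
\end{equation}
Let $P_p(\xi)$ be its rejection probability at identical curves. For $z=z_\alpha$ the test has level $\alpha$ by the intersection-union principle \citep{ber}. For $z=0$, $P_p(\xi)$ is a consistency probability of the type used by \cite{yam} and \cite{kan}.

Replacing the $T_i$ in \eqref{band} by all differences $\hat\theta_i-\hat\theta_j$ gives, for $z=z_\alpha$, a test which is valid for every $p$, because $\dd(\theta,p)\le\max_{i,j}\|\theta_i-\theta_j\|$. Let $P_{\rm pair}(\xi)$ be its rejection probability at identical curves.

Given a design $\xi$ of size $n$, let $\xi[m]$ be the design with $m$ patients in every region, assigned to the doses according to the pooled distribution $n^{-1}\sum_\ell\xi_\ell$. Theorem \ref{thm3} shows that $\xi[n/k]$ is at least as good as $\xi$ for $P_u$ and for $P_{\rm pair}$. In these two cases the equal allocation suggested by \cite{dkb} is therefore exactly optimal. For arbitrary $p$, the design $\xi[2n/(k-1)]$ reaches the power $P_p(\xi)$ whenever this is at least $1/2$. The design $\xi[4n/k]$ always reaches it, without any knowledge of $p$.

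\section{Numerical example}\label{sec4}

\cite{dkb} simulate a trial with $p=(0.1,0.3,0.6)$ and regional sample sizes $(150,150,150)$ or $(66,192,192)$. By Lemmas \ref{amp} and \ref{sand}, $N_w(p)/\nu(\alpha,\beta)\to V(w,p)$ as $\alpha\to0$, in every model of the form \eqref{model}. The limits are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$w$ & equal & $w(p)$ & $(66,192,192)/450$ & proportional\\
\hline
$V(w,p)$ & 3.78 & 4.38 & 6.58 & 9.00\\
\hline
\end{tabular}
\end{center}
The Cauchy--Schwarz inequality gives $V(w,p)\ge(\sum_\ell|a_{1\ell}|)^2=3.24$ for all $w$. In this limit equal allocation thus needs at most $17\%$ more patients than the best design with the best test. The table also shows that the mixture $w(p)$, which is made for many regions, need not improve on equal allocation when $k=3$.

For $\alpha=0.05$ and $\beta=0.2$ the limit \eqref{qs} takes the following values.
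\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$s$ & 0 & 1 & 4 & 10 & 30 & 100\\
\hline
$(1+q_s)^2$ & 4 & 3.75 & 2.25 & 1.54 & 1.18 & 1.06\\
\hline
\end{tabular}
\end{center}

\section{Conclusions and future research}\label{sec5}

Up to the remainder \eqref{eta}, knowing the population proportions is worth at most a factor $2$ at the design stage and a factor $4$ altogether. Unknown proportions are no reason to recruit in proportion to the population. For many regions, equal allocation and a small pilot sample come close to the optimum.

The remainder \eqref{eta} decays slowly and we have not evaluated $C$, so for few regions Section \ref{sec3} gives the more useful guarantees. We do not know whether $\eta$ can be removed. For non-linear dose response curves, \eqref{model} with $f$ equal to the gradient is only the usual local approximation, and we make no global claim. Unequal or unknown variances, power at non-identical curves and response-adaptive designs are also not covered.

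\section{Appendix}

\subsection{Basic assumptions and main statements}

\textbf{Assumption 1:} The set $\mathcal D$ is compact, $f$ is continuous and its values span $\R^\gamma$. The variance $\sigma^2$ is known. All designs have non-singular matrices $M_\ell$ and do not depend on the responses.

\smallskip\noindent
\textbf{Assumption 2:} $0<\alpha,\beta\le1/5$.

\begin{Thm}\label{thm1}
There is an absolute constant $C$ in \eqref{eta} such that under Assumptions 1 and 2 the following holds for all $k\ge2$ and all $p$.
\begin{itemize}
\item[(a)] $N_u(p)\le2(1+\eta)N^*(p)$.
\item[(b)] $N^{\rm free}\le4(1+\eta)N^*(p)$.
\item[(c)] $\dfrac{k-1}{1+\eta}\,\nu(\alpha,\beta/k)\le N^*(p)\le N_{w(p)}(p)\le(\sqrt k+1)^2\,\nu(\alpha,\beta/k)$.
\item[(d)] Let $\delta_s=\{2\log(2/\alpha)/s\}^{1/2}<1$. For every
\[
n>\frac{\sqrt k+1}{\sqrt k-1}\cdot\frac{1+\eta}{(1-\delta_s)^2}\,N^*(p)
\]
there is a procedure with $n$ patients, whose allocation and test depend on the pilot sample but not on the true proportions, with level $\alpha$ and power at least $1-\beta$ at identical curves for all proportions.
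\item[(e)] For every fixed model, $k$, $\beta$ and allocation $w$,
\[
\liminf_{\alpha\to0}\ \sup_p\frac{N_w(p)}{N^*(p)}\ge\frac{2k}{(\sqrt k+1)^2}.
\]
\end{itemize}
\end{Thm}

The proof uses only that $\|\cdot\|$ is a norm. Theorem \ref{thm1} therefore also holds for the area between the curves, whenever this is a norm on $\R^\gamma$.

\begin{Thm}\label{thm2}
Let Assumptions 1 and 2 hold, and fix the model, $\Delta$, $\alpha$, $\beta$ and $s\ge0$. For every sequence of proportions $p=p^{(k)}$, as $k\to\infty$,
\[
\frac{N^*(p)}{k\log k}\to\frac{2\gamma\sigma^2}{\Delta^2},\qquad
\frac{N^{(s)}(p)}{k\log k}\to\frac{2\gamma\sigma^2}{\Delta^2}(1+q_s)^2 .
\]
\end{Thm}

\begin{Thm}\label{thm3}
Let Assumption 1 hold, let $z\ge0$, and let $\xi$ be any design of size $n$.
\begin{itemize}
\item[(a)] $P_u(\xi[n/k])\ge P_u(\xi)$ and $P_{\rm pair}(\xi[n/k])\ge P_{\rm pair}(\xi)$.
\item[(b)] $P_{\rm pair}(\xi[4n/k])\ge P_p(\xi)$ for all $p$.
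\item[(c)] $P_p(\xi[2n/(k-1)])\ge P_p(\xi)$ for all $p$ with $P_p(\xi)\ge1/2$.
\end{itemize}
\end{Thm}

We use the following facts about a centered normal vector $Z$ and Borel sets $A,B$. Matrices are compared in the Loewner order.
\begin{itemize}
\item[(G1)] If $A$ is symmetric and convex, then $\PP(Z+x\in A)\le\PP(Z\in A)$, and the latter is non-increasing in ${\rm Cov}(Z)$ \citep{and}.
\item[(G2)] For convex $A,B$ and $\lambda\in[0,1]$, the function $h(A)=\Phi^{-1}(\PP(Z\in A))$ satisfies $h(\lambda A+(1-\lambda)B)\ge\lambda h(A)+(1-\lambda)h(B)$ \citep{ehr}.
\item[(G3)] If $Z$ is standard normal, the $r$-neighbourhood $A^r$ of $A$ satisfies $h(A^r)\ge h(A)+r$ \citep{bor}.
\item[(G4)] For symmetric convex $A,B$ we have $\PP(Z\in A\cap B)\ge\PP(Z\in A)\PP(Z\in B)$ \citep{roy}.
\item[(G5)] If $A$ is closed, symmetric and convex with $\PP(Z\in A)=2\Phi(x)-1$, then $\PP(Z\in tA)\ge2\Phi(tx)-1$ for $t\ge1$ \citep{lo}.
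\end{itemize}

\subsection{Proof of Theorem \ref{thm1}}

\subsubsection{Preliminary results}

The first lemma lowers both error probabilities at a cost which does not depend on the model.

\begin{Lem}\label{amp}
Let $0<a\le1/2$, $0<b\le1/4$, $K\ge1$ and $\epsilon>0$ satisfy
\[
\min(\epsilon^2,\epsilon^3)(z_a+z_b)^2\ge8\log(2K).
\]
Then $\nu(a/K,b/K)\le(1+\epsilon)^3\nu(a,b)$.
\end{Lem}

\begin{proof}
Take a one-curve design admitting a test with errors $(a,b)$. After a linear transformation we observe $\vartheta+Z$, with $Z$ standard normal, and the null hypothesis is a set $\Theta$ not containing $0$. Multiplying the design by $(1+\epsilon)^3$ amounts to observing
\[
X=(1+\epsilon)\vartheta+\rho Z,\qquad \rho^2=1/(1+\epsilon).
\]
The set of tests is weak$^*$ compact and each constraint on a rejection probability is weak$^*$ closed. It is therefore enough to construct a test with errors $(a/K,b/K)$ for every finite non-empty $\Theta_0\subset\Theta$.

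Consider a most powerful level $a$ test of $\Theta_0$ against $0$, based on $\vartheta+Z$. By Lagrange duality there are $\lambda_\vartheta\ge0$, not all zero, such that it is almost everywhere the indicator of
\[
R=\Big\{x:\ \sum_{\vartheta\in\Theta_0}\lambda_\vartheta e^{\vartheta^\top x-|\vartheta|^2/2}\le1\Big\}.
\]
(Ties have measure zero, since the sum is analytic and not constant.) The set $R$ is convex and $\PP(Z\notin R)\le b$. By (G2), $x\mapsto\Phi^{-1}(\PP(x+Z\in R))$ is concave. It is at least $z_b$ at $0$ and at most $-z_a$ on $\Theta_0$. With $t=\epsilon(z_a+z_b)/2$ we obtain
\begin{equation}\label{extra}
\PP((1+\epsilon)\vartheta+Z\in R)\le\Phi(-z_a-2t),\qquad\vartheta\in\Theta_0 .
\end{equation}

Put $g(x)=\PP(x+\sqrt\epsilon\rho Z\in R)$ and reject if $g(X)\ge\Phi(-t)$. We use the inequalities $\Phi(-x-y)\le2\Phi(-x)\Phi(-y)$ and $\Phi(-x-y)\le\Phi(-x)e^{-y^2/2}$, valid for $x,y\ge0$. Since $\rho^2+\epsilon\rho^2=1$, the left side of \eqref{extra} equals $\E_\vartheta g(X)$. By Markov's inequality the level of the new test is at most
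\[
\frac{\Phi(-z_a-2t)}{\Phi(-t)}\le2\Phi(-z_a-t)\le2ae^{-t^2/2}\le a/K .
\]

Its type II error is $\PP(Z\in B)$, where $B=\{y:g(\rho y)<\Phi(-t)\}$. By the Neyman--Pearson lemma, $y\mapsto\Phi^{-1}(g(\rho y))$ is Lipschitz with constant $1/\sqrt\epsilon$. Hence $g(\rho y)<1/2$ on the $t\sqrt\epsilon$-neighbourhood of $B$. As $\E(1-g(\rho Z))\le b$, this neighbourhood has probability at most $2b\le1/2$. Now (G3) gives
\[
\PP(Z\in B)\le\Phi(-z_{2b}-t\sqrt\epsilon)\le2be^{-\epsilon t^2/2}\le b/K.\qedhere
\]
\end{proof}

\begin{Lem}\label{sand}
Every adequate design with allocation $w$ has size at least $V(w,p)\nu(\alpha,\beta)$. Moreover, $N_w(p)\le V(w,p)\nu(\alpha,\beta/k)$.
\end{Lem}

\begin{proof}
Fix $i$, and put $v=\sum_\ell a_{i\ell}^2/n_\ell$ and $c_\ell=a_{i\ell}/(n_\ell v)$. In the submodel $\theta_\ell=c_\ell\vartheta$ we have $\theta_i-\sum_\ell p_\ell\theta_\ell=\vartheta$, so $\|\vartheta\|\ge\Delta$ implies $H_0$. By sufficiency this submodel is equivalent to the one-curve problem with design $\sum_\ell c_\ell^2\xi_\ell$, whose size is $1/v$. Thus $\nu(\alpha,\beta)\le1/v$ for every $i$, which is the first claim.

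The second claim follows from Algorithm \ref{alg1}. Step (3) is possible because $n\ge V(w,p)n_0$. Under $H_0$ some $T_i$ has a mean of norm at least $\Delta$, so the level is $\alpha$. At identical curves the type II error is at most $\beta$ by the union bound.
\end{proof}

\begin{Lem}\label{var}
Let $V_0(p)=k-1+(\sum_\ell|p_\ell-1/k|)^2$. For all $w$ and $p$,
\[
V(w,p)\ge V_0(p),\qquad V(u,p)\le2\min\{k,V_0(p)\},\qquad V(w(p),p)\le(\sqrt k+1)^2 .
\]
This remains true if some $p_\ell$ vanish.
\end{Lem}

\begin{proof}
Put $x=p-u$. Then $\sum_ia_{i\ell}^2=(k-1)/k+kx_\ell^2$. Averaging over $i$ and using the inequalities of Cauchy--Schwarz and Minkowski, we get
\[
V(w,p)\ge\frac1k\Big(\sum_\ell\sqrt{\tfrac{k-1}k+kx_\ell^2}\Big)^2\ge V_0(p).
\]

Next, $V(u,p)=k(1+|p|^2-2\min_\ell p_\ell)\le2k$. Put $m=\max_\ell(-x_\ell)$ and $t=\frac12\sum_\ell|x_\ell|$. Then $V(u,p)=k-1+k|x|^2+2km$, and we have to show that
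\[
k|x|^2+2km\le k-1+8t^2 .
\]
We know that $|x|^2\le\min(2t^2,1)$ and $m\le\min(t,1/k)$. For $k\ge3$ this gives $k|x|^2\le8t^2+k-3$ and $2km\le2$. For $k=2$ the left side is at most $4t^2+4t\le1+8t^2$.

Finally, $w_\ell(p)=(1+\sqrt kp_\ell)/(k+\sqrt k)$. Hence
\[
V(w(p),p)\le(k+\sqrt k)\Big(1+\sum_\ell p_\ell/\sqrt k\Big)=(\sqrt k+1)^2.\qedhere
\]
\end{proof}

\begin{Lem}\label{low}
If the absolute constant $C$ is large enough, then
\begin{align}
V_0(p)\,\nu(\alpha/2,\beta/k^2)&\le(1+\eta)N^*(p)&&\text{for }k<16L,\label{few}\\
k\,\nu(\alpha/2,\beta/k)&\le(1+\eta)N^*(p)&&\text{for }k\ge16L.\label{many}
\end{align}
\end{Lem}

\begin{proof}
In this proof $c>0$ and the constants in $O(\cdot)$ are absolute. Note that $L\ge\log50$, and that $(z_a+z_b)^2\ge c\log(1/(ab))$ for $a\le1/2$ and $b\le1/4$. If $\log(1/(ab))\ge cL$ and $K\le256L^2$, Lemma \ref{amp} therefore gives
\begin{equation}\label{amp2}
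\nu(a/K,b/K)\le\big\{1+O\big((\log L/L)^{1/3}\big)\big\}\nu(a,b).
\end{equation}

Let $k<16L$. Lemmas \ref{sand} and \ref{var} show that $V_0(p)\nu(\alpha,\beta)\le N^*(p)$. Moreover $\log(1/(\alpha\beta))\ge\max\{\log25,L-\log(16L)\}\ge cL$. So \eqref{few} follows from \eqref{amp2} with $K=k^2$.

Let $k\ge16L$. Consider an adequate design of size $n$, with test $\phi$ and power $\pi=\E_0\phi\ge1-\beta$. Let $\phi_i(\hat\theta_i)=\E_0[\phi\mid\hat\theta_i]$, and let $\psi_i$ be the test which rejects if $\phi_i\ge\pi/2$. Denote its type II error at $0$ by $b_i$. The variables $\phi_i-\pi$ are the projections of $\phi-\pi$ onto mutually orthogonal subspaces of $L^2(\PP_0)$. The inequalities of Chebyshev and Bessel give
\[
\sum_ib_i\le\frac4{\pi^2}\sum_i{\rm Var}_0(\phi_i)\le\frac4{\pi^2}{\rm Var}_0(\phi)\le\frac{4(1-\pi)}\pi\le5\beta .
\]
At least $k-\sqrt k\ge3k/4$ regions satisfy $p_i\le k^{-1/2}$. Among them choose $i$ minimizing $n_i/n+b_i/(5\beta L)$. These numbers sum to at most $1+1/L$, so
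\[
n_i\le\frac{n(1+1/L)}{k-\sqrt k},\qquad b_i\le\frac{5\beta(L+1)}{k-\sqrt k}\le b:=\frac{10\beta L}{k}\le\frac18 .
\]
If $\|\theta_i\|\ge\Delta/(1-k^{-1/2})$ and all other $\theta_\ell$ vanish, then $H_0$ holds and $\E_{\theta_i}\phi_i=\E_\theta\phi\le\alpha$. By Markov's inequality $\psi_i$ then rejects with probability at most $2\alpha/\pi\le a:=5\alpha/2\le1/2$. Rescaling the threshold to $\Delta$ yields
\[
k\,\nu(a,b)\le\frac{kn_i}{(1-k^{-1/2})^2}\le\frac{n(1+1/L)}{(1-k^{-1/2})^3}=n\{1+O(L^{-1/2})\}.
\]
Here $\log(1/(ab))\ge\max\{\log16,L-\log(25L)\}\ge cL$. So \eqref{many} follows from \eqref{amp2} with $K=10L$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm1}}

Parts (a) and (c) follow by combining the upper bound in Lemma \ref{sand} with Lemmas \ref{var} and \ref{low}. For (a) we use $V(u,p)\le2V_0(p)$ if $k<16L$, and $V(u,p)\le2k$ otherwise. For (c) we use that in both cases
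\begin{equation}\label{both}
(k-1)\,\nu(\alpha/2,\beta/k)\le(1+\eta)N^*(p).
\end{equation}

(b) Take a one-curve design $\xi_0$ and a test with errors $(\alpha,\beta/k^2)$. Use the design $2\xi_0$ in every region, apply the test to all differences $\hat\theta_i-\hat\theta_j$ with $i<j$, and reject if it always rejects. If $H_0$ holds for some $p$, then $\|\theta_i-\theta_j\|\ge\Delta$ for some pair. Hence $N^{\rm free}\le2k\,\nu(\alpha,\beta/k^2)$. For $k<16L$ the claim follows from \eqref{few}, since $2k\le4V_0(p)$. For $k\ge16L$ it follows from \eqref{many} and
\[
\nu(\alpha,\beta/k^2)\le2\,\nu(\alpha/2,\beta/k).
\]
To see this inequality, run two independent copies of a design and test with errors $(\alpha/2,\beta/k)$, and reject if at least one copy rejects.

(d) Let $\hat p$ be the vector of relative frequencies in the pilot sample. Run Algorithm \ref{alg1} with proportions $\hat p$, allocation $w(\hat p)$, level $\alpha/2$ and threshold $(1-\delta_s)\Delta$. By Lemma \ref{var} and \eqref{both}, $n$ patients suffice for every value of $\hat p$, and the power is at least $1-\beta$.

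Suppose that the true proportions are $p'$ and that $D=\dd(\theta,p')\ge\Delta$. Put $\bar\theta=\sum_\ell p'_\ell\theta_\ell$. Choose $i$ and a linear functional $\Lambda$ of norm one with $\Lambda(\theta_i-\bar\theta)=D$. The variables $W_j=\Lambda(\theta_{\ell_j}-\bar\theta)$ are independent, centered and lie in $[-D,D]$, and $\dd(\theta,\hat p)\ge D-s^{-1}\sum_jW_j$. By Hoeffding's inequality, $\dd(\theta,\hat p)\ge(1-\delta_s)\Delta$ except on an event of probability at most $e^{-s\delta_s^2/2}=\alpha/2$. Conditioning on the pilot sample shows that the level is $\alpha$.

(e) Let $w_i,w_j$ be the two smallest weights and let $p_j\to1$. Then
\[
\sup_pV(w,p)\ge\frac1{w_i}+\frac1{w_j}\ge\frac4{w_i+w_j}\ge2k .
\]
By Lemma \ref{sand} and part (c), the supremum in (e) is at least $2k(\sqrt k+1)^{-2}\nu(\alpha,\beta)/\nu(\alpha,\beta/k)$. The last ratio tends to one as $\alpha\to0$, by Lemma \ref{amp} with $K=k$. \qed

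\subsection{Proof of Theorem \ref{thm2}}

To treat both limits together, put $\bar q=q_s$ for $N^{(s)}$. For $N^*$ put $\bar q=0$ and $s=0$.

\subsubsection{The lower bound}

We adapt the classical argument for detecting one non-zero normal mean \citep[see, for example,][]{dsp}. Here two regions are moved in opposite directions, and one of them receives additional population mass which the pilot sample is likely to miss.

Suppose that, along a subsequence, there are designs of size $n\le ck\log k$ with tests $\phi$ of the required level and power, where $c<2\gamma\sigma^2(1+\bar q)^2/\Delta^2$. Choose $q\in[0,\bar q)$ close to $\bar q$, or $q=0$ if $\bar q=0$, and then $\epsilon>0$ so small that
\[
\tau=\frac{\Delta}{(1-\epsilon)(1+q-\epsilon)}\qquad\text{satisfies}\qquad\frac{\tau^2(1+\epsilon)c}{\gamma\sigma^2}\le2(1-\epsilon).
\]

Let $d_\ell$ maximize $v_\ell(d)=f(d)^\top M_\ell^{-1}f(d)$. Since $\int v_\ell\,d\xi_\ell=\gamma\sigma^2$, we have $v_\ell(d_\ell)\ge\gamma\sigma^2/n_\ell$. The vector $\vartheta_\ell=M_\ell^{-1}f(d_\ell)/v_\ell(d_\ell)$ satisfies $\|\vartheta_\ell\|=1$, by the Cauchy--Schwarz inequality, and $\vartheta_\ell^\top M_\ell\vartheta_\ell\le n_\ell/(\gamma\sigma^2)$.

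At least $\epsilon k/(1+\epsilon)-1/\epsilon$ regions have $n_\ell\le(1+\epsilon)n/k$ and $p_\ell\le\epsilon$. The unit sphere of $\|\cdot\|$ is compact. For large $k$ these regions therefore include disjoint sets $S_1,S_2$, each of size $m\ge c'k$, such that all $\vartheta_\ell$ with $\ell\in S_1\cup S_2$ are within distance $\epsilon$ of one unit vector. The constant $c'>0$ does not depend on $k$.

For $i\in S_1$ and $j\in S_2$ define $\theta^{ij}$ by $\theta_i=\tau\vartheta_i$, $\theta_j=-\tau\vartheta_j$ and $\theta_\ell=0$ otherwise. Let $p'=(1-q)p+qe_j$, where $e_j$ is the $j$th unit vector; in the case of known proportions $p'=p$. Then
\[
\dd(\theta^{ij},p')\ge\tau\|(1-p'_i)\vartheta_i+p'_j\vartheta_j\|\ge\tau(1-\epsilon+q)(1-\epsilon)=\Delta .
\]
Every pilot sample is at least $(1-q)^s$ times as likely under $p'$ as under $p$. Therefore $\alpha\ge(1-q)^s\,\E_{\theta^{ij},p}\phi$. Averaging over $i$ and $j$ gives
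\begin{equation}\label{avg}
\alpha\ge(1-q)^s\,\E_{0,p}[\phi\,\bar R_1\bar R_2],\qquad\bar R_h=\frac1m\sum_{\ell\in S_h}R_\ell,
\end{equation}
where $R_\ell$ is the likelihood ratio of $\hat\theta_\ell$ for the mean $\pm\tau\vartheta_\ell$ against the mean $0$.

Under $\theta=0$ the $R_\ell$ are independent with mean one. Since $\tau^2\vartheta_\ell^\top M_\ell\vartheta_\ell\le2(1-\epsilon)\log k$, we have $\E R_\ell^r\le k^{r(r-1)(1-\epsilon)}$ for $r>1$. Fix $r\in(1,2]$ with $r(1-\epsilon)<1$. The inequality $\E|\sum X_\ell|^r\le2\sum\E|X_\ell|^r$ for independent centered variables \citep{vbe} yields
\[
\E|\bar R_h-1|^r\le8m^{1-r}k^{r(r-1)(1-\epsilon)}\to0 .
\]
By independence $\E|\bar R_1\bar R_2-1|\to0$, and \eqref{avg} gives $\alpha\ge(1-q)^s(1-\beta)$. This contradicts $q<q_s$ if $s\ge1$, and $\alpha<1-\beta$ if $s=0$.

\subsubsection{The upper bound}

Fix $\epsilon>0$ and $\tau<\Delta/(1+\bar q)$ arbitrarily close to this bound. By \cite{kw}, a $D$-optimal probability measure $\zeta$ satisfies $\max_df(d)^\top M(\zeta)^{-1}f(d)=\gamma\sigma^2$. Use the design $n_0\zeta$ in every region, where $n_0=2(1+\epsilon)\gamma\sigma^2\tau^{-2}\log k$. It suffices to show that for large $k$ this design admits a test with the required level and power.

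By the Cauchy--Schwarz inequality, $\|\hat\theta_\ell-\theta_\ell\|^2$ is at most $\gamma\sigma^2/n_0$ times a $\chi^2_\gamma$ variable. Hence
\begin{equation}\label{maxerr}
\max_\ell\|\hat\theta_\ell-\theta_\ell\|\le\tau/\sqrt{1+\epsilon}+o_\PP(1).
\end{equation}
On the other hand, the error of any single region chosen independently of the responses is $o_\PP(1)$, and so is the error of $\sum_\ell p_\ell\hat\theta_\ell$. All these statements are uniform in $\theta$ and $p$.

For known $p$, reject if $\dd(\hat\theta,p)\le\tau$. For unknown $p$ and $s=0$, reject if $\|\hat\theta_i-\hat\theta_1\|\le\tau$ for all $i$. By \eqref{maxerr} both tests have power tending to one. Their sizes tend to zero: under $H_0$ one region deviates from the population by at least $\Delta>\tau$ in the first case, and two regions differ by at least $\Delta>2\tau$ in the second.

For $s\ge1$ use Algorithm \ref{alg2}. Step (1) is possible because $0<2-\Delta/\tau'<1-q_s$. By \eqref{maxerr} the power tends to $\pi'>1-\beta$. Now let $(\theta,p')$ satisfy $H_0$. There are a dose $d$ and a sign such that the numbers $g_\ell=\pm f(d)^\top\theta_\ell$ satisfy $g_{\max}-\sum_\ell p'_\ell g_\ell\ge\Delta$. Consider a region attaining $g_{\max}$, a region attaining $g_{\min}$ and the regions $\ell_1,\dots,\ell_s$. With probability tending to one uniformly, their estimation errors are all at most $(\tau'-\tau)/2$. On this event rejection implies
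\[
g_{\max}-g_{\min}\le2\tau'\qquad\text{and}\qquad g_{\ell_j}\ge g_{\max}-\tau'\quad(j=1,\dots,s).
\]
The first condition is not random. If it holds, the independent variables $g_{\ell_j}-g_{\max}+2\tau'$ are non-negative with mean at most $2\tau'-\Delta$. By Markov's inequality the second condition then has probability at most $(2-\Delta/\tau')^s$. So the size is at most $\pi'(2-\Delta/\tau')^s+o(1)$, which is below $\alpha$ for large $k$. \qed

\subsection{Proof of Theorem \ref{thm3}}

\subsubsection{A preliminary result}

For a compact set $\mathcal C$ of vectors and a positive definite matrix $M$ define
\[
A(M)=\{x:\ |c^\top x|+z(c^\top M^{-1}c)^{1/2}\le\Delta\ \text{ for all }c\in\mathcal C\}
\]
and $\Pi(M)=\PP(Z\in A(M))$, where $Z\sim\mathcal N(0,M^{-1})$. The set $A(M)$ is closed, symmetric and convex, and it grows with $M$. By (G1), $\Pi$ is non-decreasing. For $z=0$ the next lemma follows from the (B) theorem of \cite{cfm}; see \cite{ce} for related concavity principles. We give a direct proof.

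\begin{Lem}\label{sym}
Suppose that $\mathcal C\cup-\mathcal C\subset(\R^\gamma)^m$ is invariant under permutations of the $m$ blocks, and let $\bar J=m^{-1}\sum_\ell J_\ell$ for positive definite $J_\ell$. Then
\[
\Pi({\rm diag}(J_1,\dots,J_m))\le\Pi({\rm diag}(\bar J,\dots,\bar J)).
\]
\end{Lem}

\begin{proof}
Let $U$ exchange two blocks, and put $M'=(M+UMU)/2$. We first show that $\Pi(M)\le\Pi(M')$. For $c\ne0$, the function $1/(c^\top M^{-1}c)=\min\{x^\top Mx:c^\top x=1\}$ is positive and concave in $M$, so $(c^\top M^{-1}c)^{1/2}$ is convex. With $A=A(M)$ and $A'=A(M')$ it follows that $A'\supset(A+UA)/2$.

Write $x=(x_+,x_-)$ according to the eigenvalues $\pm1$ of $U$. Then $M'={\rm diag}(M_{++},M_{--})$, and the sections at fixed $x_+$ satisfy $A'_{x_+}\supset(A_{x_+}-A_{x_+})/2$. Given $Z_+$, the vector $Z_-$ is distributed as a translate of $W\sim\mathcal N(0,M_{--}^{-1})$. By (G2) and the symmetry of $W$,
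\[
\PP(W+y\in A_{x_+})\le\PP\big(W\in(A_{x_+}-A_{x_+})/2\big)\qquad\text{for all }y.
\]
Thus $\Pi(M)\le\PP((Z_+,W)\in A')$, with $W$ independent of $Z_+$. Since ${\rm Cov}(Z_+)\ge M_{++}^{-1}$, (G1) bounds this by $\Pi(M')$.

Now repeatedly replace the two blocks with the largest Frobenius distance by their average. Each step multiplies $\sum_\ell\|J_\ell-\bar J\|_F^2$ by at most $1-1/(2k)$ when $m\le k$, and by at most $1-1/(2m)$ in general, so all blocks converge to $\bar J$. The claim follows because $\Pi$ is upper semicontinuous, by Fatou's lemma.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm3}}

Part (a) is Lemma \ref{sym} for the vectors $(e_i-u)\otimes f(d)$ and $(e_i-e_j)\otimes f(d)$.

(b) We have $\hat\theta_i-\hat\theta_j=T_i-T_j$, and standard deviations satisfy the triangle inequality. So \eqref{band} implies that the pairwise test with threshold $2\Delta$ rejects. Doubling the threshold is equivalent to multiplying the design by four. Hence $P_p(\xi)\le P_{\rm pair}(4\xi)$, and (a) completes the proof.

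(c) For $k\le3$ the design $\xi[2n/(k-1)]$ dominates $\xi$ in every region, and the claim follows from monotonicity. Let $k\ge4$ and $p_1\ge\dots\ge p_k$. Put $M=\sum_\ell M_\ell$, $S_i=p_1+\dots+p_i$ and, for $i\ge2$,
\[
r_i=p_i/S_{i-1},\qquad J_i=M_i+r_i^2\sum_{\ell<i}M_\ell .
\]
From now on $A$ and $\Pi$ refer to $\mathcal C=f(\mathcal D)$.

\emph{Step 1: an upper bound for $P_p(\xi)$.} Consider the submodel with $\theta_i=\vartheta$, $\theta_\ell=-r_i\vartheta$ for $\ell<i$, and $\theta_\ell=0$ for $\ell>i$. Its information matrix is $J_i$, and in it $\E T_i=\vartheta$ and $\E T_\ell=0$ for $\ell>i$. The residual of the regression of $T_i$ on $T_{i+1},\dots,T_k$ is therefore unbiased for $\vartheta$. By the Gauss--Markov theorem,
\[
{\rm Cov}(T_i)\ge{\rm Cov}(T_i\mid T_{i+1},\dots,T_k)\ge J_i^{-1}.
\]
So \eqref{band} implies $T_i\in A(J_i)$. At identical curves, (G1) shows that this event has conditional probability at most $\Pi(J_i)$ given $T_{i+1},\dots,T_k$. Thus $P_p(\xi)\le\prod_{i\ge2}\Pi(J_i)$. Since $r_2\le1$, we have $\sum_{i\ge2}J_i\le\kappa M$ with $\kappa=1+\sum_{i\ge3}r_i^2$. Lemma \ref{sym}, applied to the vectors $e_i\otimes f(d)$, gives
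\[
P_p(\xi)\le\Pi\big(\kappa M/(k-1)\big)^{k-1}.
\]

\emph{Step 2: a bound for $\kappa$.} Let $y=p_2/2$. For $i\ge3$ we have $p_i\le p_2$, and hence $(S_{i-1}-y)(S_i-y)\le S_{i-1}^2$. Therefore
\[
\kappa-1\le p_2\sum_{i\ge3}\Big(\frac1{S_{i-1}-y}-\frac1{S_i-y}\Big)=\frac{p_2(1-p_1-p_2)}{(p_1+y)(1-y)}\le\frac{p_2(1-p_1)}{p_1+y}\le\frac{1-p_1}{1+p_1},
\]
where the last step uses $p_2\le\min(p_1,1/2)$. With $Q=|p|^2\le p_1$ this gives $\kappa\le2/(1+Q)$. Consequently
\[
P_p(\xi)\le\Pi(J)^{k-1},\qquad J=\frac{2M}{(k-1)(1+Q)} .
\]

\emph{Step 3: a lower bound for equal allocation.} Under $\xi[2n/(k-1)]$ we have ${\rm Cov}(T_i)=(\lambda_iJ)^{-1}$, where
\[
\lambda_i=\frac{1+Q}{1+Q-2p_i}\ge1,\qquad\sum_{i=1}^k\frac1{\lambda_i}=k-\frac2{1+Q}\le k-1 .
\]
Let $G(x)=2\Phi(x)-1$ and write $\Pi(J)=G(x_0)$. Since $\Pi(J)\ge2^{-1/3}>G(1.2)$, we have $x_0>1.2$. The function $x\Phi'(x)/(1-\Phi(x))$ is increasing for $x>0$ and exceeds $2$ at $x=1.2$. For $x\ge1.2$ it follows that $-G(x)\log G(x)\le1-G(x)\le x\Phi'(x)$, which means that $x^2\log G(x)$ is non-decreasing there.

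By (G5) and the inclusion $A(\lambda_iJ)\supset A(J)$, we get $\Pi(\lambda_iJ)\ge G(\sqrt{\lambda_i}\,x_0)\ge\Pi(J)^{1/\lambda_i}$. Finally, (G4) gives
\[
P_p(\xi[2n/(k-1)])\ge\prod_{i=1}^k\Pi(\lambda_iJ)\ge\Pi(J)^{k-1}\ge P_p(\xi).
\]
This completes the proof. \qed

\end{document}
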